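# Neural Network Operators, Recursive Averaging and the Order of Total Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acu and Raşa smooth a sigmoidal function by $k$ successive averages and show that the resulting neural network operators preserve shape on interior intervals. We ask how much shape the normalized operators preserve on the whole interval. Let $r_k$ be the least number of sign changes that one of these operators can increase. We prove that each averaging changes $r_k$ by at most one. Either $r_k=\infty$ for all $k$, or $ck\le r_k\le k+r_0$ with $c>0$. No smoothness of the initial sigmoid is needed. For a class of wide sigmoids, the growth rate is asymptotically $\theta^2/48$, where $\theta$ is the first zero of the Fourier transform of the derivative.

## 1. Introduction

Shape preservation by positive linear operators is closely tied to total positivity [9]. The integer translates of a cardinal B-spline form a totally positive system, so the corresponding sampling operators diminish variation. Goodman and Micchelli [6] and Goodman and Sun [7] established this property for refinable functions under Hurwitz-type conditions on the mask.

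Less is known about positivity that is acquired gradually. Odlyzko and Richmond [13] proved eventual log-concavity for convolution powers of a class of discrete distributions. For the Taylor coefficients of the Riemann $\xi$-function, Katkova [10] proved eventual positivity of the consecutive Toeplitz minors of each fixed order. Michałowski [11] reached orders up to $ck^{1/3}$ at the index $k$, using saddle point estimates and a weighted Banach algebra.

Our setting is that of Acu and Raşa [1]. They average a sigmoidal function $\sigma_0$ repeatedly over intervals of length one, and show that the associated operators preserve monotonicity and higher-order convexity on interior intervals. These intervals shrink with each averaging. They also study the iterates of the normalized operators $L_{n,k}$. We ask whether averaging makes $L_{n,k}$ variation diminishing on all of $[-1,1]$, and how quickly.

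Let $r_k$ be the least number of sign changes that some $L_{n,k}$, $n\in\mathbb N$, can increase. In Section 3 we show that $|r_{k+1}-r_k|\le1$. Thus averaging never creates the full variation diminishing property. The main result, Theorem 6.1, shows that it creates every finite part of this property at a linear rate:
$$
ck\le r_k\le k+r_0 .
$$
In particular, for large $k$ all the operators $L_{n,k}$ preserve monotonicity and unimodality up to the endpoints. The result depends on the sampling lattice, since it may happen that none of the kernels is log-concave. In Section 7 we find the asymptotically sharp rate for a class of wide sigmoids. For the linear ramp on $[-a,a]$ it is $(1+o(1))\pi^2/(48a^2)$ as $a\to\infty$.

Several ideas are borrowed. Section 3 uses the corner cutting argument of geometric design [2, 5]. The shrinking discs in Section 4 come from the abstract Cauchy–Kovalevskaya theorem [12], with a norm of Chemin–Lerner type. Section 5 uses a perturbation argument in the manner of Kadec's $1/4$ theorem, and a Bernstein inequality of the kind known for model spaces [4].

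## 2. Sign changes and total positivity

Throughout, $\sigma_0\in C(\mathbb R)$ vanishes on $(-\infty,-a]$, is strictly increasing on $[-a,a]$, and satisfies $\sigma_0(x)+\sigma_0(-x)=1$. We call it *admissible* if it is also convex on $(-\infty,0]$, as required in [1]. Set
$$
\varphi_0(x)=\sigma_0(x+\tfrac12)-\sigma_0(x-\tfrac12),\qquad \varphi_{k+1}(x)=\int_{x-1/2}^{x+1/2}\varphi_k(t)\,dt,
$$
$$
(L_{n,k}f)(x)=\frac{\sum_{j=-n}^n\varphi_k(nx-j)f(j/n)}{\sum_{j=-n}^n\varphi_k(nx-j)},\qquad x\in[-1,1].
$$

Put $w=2a$, and let $\mu$ be the measure $d\sigma_0$ translated to $[0,w]$. Let $\chi$ be the indicator of $[0,1]$ and $B_q=\chi^{*q}$. Then $\varphi_k$ is a translate of
$$
\phi_q:=\mu*B_q,\qquad q=k+1 .
$$
This function is positive on $(0,q+w)$, vanishes elsewhere, and is symmetric about $(q+w)/2$.

Let $r(\phi)$ be the supremum of those $r$ for which $\det[\phi(x_i-j_l)]_{i,l=1}^m\ge0$ for all $m\le r$, all increasing reals $x_i$ and all increasing integers $j_l$. We write $r_k=r(\varphi_k)$. Proposition 2.1 identifies this with the number in the Introduction.

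We use the composition (Cauchy–Binet) formula and two classical facts [9, 14].

- **Fekete's lemma.** Suppose that, for every $l\le m$, the minors of a matrix formed from its first $l$ rows and $l$ consecutive columns are positive. Then the same holds for any $l$ columns.
- **The Wronskian criterion.** If the Wronskians $W(u_0,\dots,u_l)$, $l<m$, are positive on an interval, then $\det[u_j(x_i)]>0$ for all $x_0<\dots<x_{m-1}$ in that interval.

**Lemma 2.1.** *If $\det[\phi_q(x_i-j)]_{i,j=0}^{m-1}\ge0$ for all $m\le r$ and all increasing $x_i$, then $r(\phi_q)\ge r$.*

*Proof.* When each $x_i$ is slightly larger than $i$, the matrix is triangular and its determinant is positive. Convolve $\phi_q$ with a Gaussian. By the composition formula, all minors of order at most $r$ with consecutive columns become positive. Apply Fekete's lemma and let the variance tend to zero. ∎

Let $S(f)$ denote the number of sign changes of $f$, with zeros ignored.

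**Proposition 2.1.** *We have $r_k\ge r$ if and only if $S(L_{n,k}f)\le S(f)$ for all $n$ and all $f\in C[-1,1]$ with $S(f)<r$. In that case, if equality holds and $L_{n,k}f\ne0$, the signs of the two functions occur in the same order.*

*Proof.* The denominator of $L_{n,k}$ is positive. The direct implication and the last assertion are therefore the variation diminishing theorem [9, Ch. 5, Theorem 3.1].

Conversely, take $n$ large and $f$ piecewise linear. We find that each combination of $m\le r$ consecutive translates of $\varphi_k$ has at most $m-1$ sign changes. By [8], the determinants in Lemma 2.1 then have one weak sign for each $m$. The triangular case shows that they are nonnegative. ∎

We also need a Wronskian criterion for functions with staggered supports.

**Lemma 2.2.** *Let $m<N\le\infty$, $L\le\infty$, and $u_0,\dots,u_{m-1}\in C^m(-\infty,L)$. Suppose that $u_j$ vanishes outside $(j,j+N)$ and that, for $j\le l$,*
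$$
W(u_j,\dots,u_l)(x)>0\quad\text{whenever}\quad l<x<\min(j+N,L).
$$
*Then $\det[u_j(x_i)]\ge0$ for $x_0<\dots<x_{m-1}<L$.*

*Proof.* We use induction on $m$, the case $m=1$ being clear. We may suppose that all $x_i$ lie in $(0,N+m-1)$, where $\Sigma=\sum u_j$ is positive. For $1\le j<m$ put
$$
v_j=\Big(\Sigma^{-1}\sum_{i\ge j}u_i\Big)',
$$
extended by zero outside $(j,j+N-1)$. Column and row operations give
$$
\det[u_j(x_i)]=\prod_i\Sigma(x_i)\int_{x_0}^{x_1}\!\!\cdots\!\int_{x_{m-2}}^{x_{m-1}}\det[v_j(t_i)]\,dt,
$$
$$
W(v_j,\dots,v_l)=\Sigma^{-(l-j+2)}\,W\Big(\sum_{i<j}u_i,\ u_j,\dots,u_{l-1},\ \sum_{i\ge l}u_i\Big).
$$
At each point, apply Fekete's lemma to those $u_i$ that do not vanish there. It shows that the Wronskian of every increasing subfamily is nonnegative. Expanding the last determinant, we get
$$
W(v_j,\dots,v_l)\ge\Sigma^{-(l-j+2)}W(u_{j-1},\dots,u_l)>0
$$
for $l<x<\min(j+N-1,L)$. After a translation, the induction hypothesis applies to the $v_j$ with $N-1$ in place of $N$. ∎

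From now on,
$$
W_m[\phi](x):=\det[\phi^{(i)}(x-j)]_{i,j=0}^{m-1}.
$$

## 3. One averaging step

**Lemma 3.1.** *Let $\phi$ be a compactly supported probability density and $\Phi=\phi*\chi$.*

(i) *For $x_0<\dots<x_{m-1}$,*
$$
\det[\Phi(x_i-j)]_{i,j=0}^{m-1}=\int_{t_0<x_0<t_1<\dots<x_{m-1}<t_m}\det[\phi(t_i-j)]_{i,j=0}^m\,dt .
$$

(ii) *If $r(\Phi)\ge m+1$, then $\det[\phi(t_i-j_l)]_{i,l=1}^m\ge0$ for increasing reals $t_i$ and integers $j_l$, provided that $\phi$ is continuous at all the points $t_i-j_l$.*

*Proof.* Let $F$ be the distribution function of $\phi$, so that $\Phi(x)=F(x)-F(x-1)$.

(i) Integrate each row and replace the rows by their partial sums. They become $(F(x_i-j))_j$ for $i<m$, followed by $(1,\dots,1)$. Now subtract from each column the next one.

(ii) For a square matrix $A$ with row sums one, define $A^\partial$ by $\Delta A=A^\partial\Delta$, where $\Delta$ is the forward difference. Thus
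$$
A^\partial_{il}=\sum_{j>l}(A_{i+1,j}-A_{ij}),\qquad (A_1A_2)^\partial=A_1^\partial A_2^\partial .
$$
We claim that if all minors of $A$ are nonnegative, then so are those of $A^\partial$.

Such an $A$ is a limit of stochastic matrices with all minors positive. Each of these is a product of nonnegative bidiagonal matrices with positive diagonals [14]. By inserting diagonal matrices, we can make each factor stochastic. If $(Ac)_i=(1-s_i)c_i+s_ic_{i+1}$, then
$$
(\Delta Ac)_i=(1-s_i)(\Delta c)_i+s_{i+1}(\Delta c)_{i+1}.
$$
Hence $A^\partial$ is nonnegative and bidiagonal for such a factor, and similarly for a lower bidiagonal one. This proves the claim.

The $m+1$ functions
$$
1-F(\cdot-j_1),\quad F(\cdot-j_1)-F(\cdot-j_2),\quad\dots,\quad F(\cdot-j_m)
$$
have sum one, and they are sums of successive blocks of translates of $\Phi$. Evaluate them at $t_1,t_1+\kappa,\dots,t_m,t_m+\kappa$, with $\kappa>0$ small, and append zero columns to obtain a square matrix. The claim gives
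$$
\det[F(t_i+\kappa-j_l)-F(t_i-j_l)]\ge0 .
$$
Divide by $\kappa^m$ and let $\kappa\to0$. ∎

**Theorem 3.1.** *Either $r_k=\infty$ for every $k$, or every $r_k$ is finite and $|r_{k+1}-r_k|\le1$.*

*Proof.* Lemmas 3.1(i) and 2.1 give $r_{k+1}\ge r_k-1$. Lemma 3.1(ii) gives $r_k\ge r_{k+1}-1$. ∎

**Proposition 3.1.**

(i) *If $\sigma_0$ is admissible and $a\le1$, then $r_k=\infty$ for all $k$.*

(ii) *If $a>1$ and the restriction of $\sigma_0$ to $[-a,a]$ has a continuous positive derivative, then $r_k\le k+3$.*

*Proof.* (i) Translate the density of $d\sigma_0$ to a function $g$ supported in $[0,2]$, nondecreasing on $(0,1)$ and nonincreasing on $(1,2)$. For $t\in(i,i+1)$, the row $(g(t-j))_j$ is supported in the columns $i-1$ and $i$. The first of these entries is nonincreasing in $t$, and the second is nondecreasing.

In a nonzero term of a determinant, an inversion can occur only between rows from the same interval $(i,i+1)$. So each minor at noninteger points is zero or a product of nonnegative blocks of order at most two. Lemmas 3.1(i) and 2.1 give $r_0=\infty$.

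(ii) Let $g$ be the density of $\mu$. Take $t_i=2-\kappa,\ 2+\kappa,\ w+\frac12$ and $j=0,1,2$. As $\kappa\to0$,
$$
\det[g(t_i-j)]\to-g(0+)\,g(2)\,g(w-\tfrac12)<0 .
$$
Lemma 3.1(ii) gives $r_0\le3$.

In both cases, Theorem 3.1 completes the proof. ∎

## 4. Hankel determinants of the kernels

Put $\tau_0=1$ and $\tau_m[\psi]=\det[(-1)^j\psi^{(i+j)}]_{i,j=0}^{m-1}$. The sign of $\tau_m$ is unaffected by affine changes of variable and by factors $Ce^{\lambda x}$ with $C>0$. If $\tau_1,\dots,\tau_m$ are positive on an interval containing the points $x-y_j$, the Wronskian criterion gives
$$
\det[\psi^{(i)}(x-y_j)]_{i,j=0}^{m-1}>0,\qquad y_0<\dots<y_{m-1}. \tag{4.1}
$$

**Lemma 4.1.** *For each $\epsilon\in(0,1)$ there is $\gamma>0$ with the following property. Let $q>0$. Let $\psi$ be analytic and zero-free in $|y|<R$, positive on $(-R,R)$, and suppose that $|(\log\psi)''+q|\le\gamma q$ in this disc. Then*
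$$
\tau_m[\psi](0)>0\qquad\text{for } m\le(1-\epsilon)qR^2/4 .
$$

*Proof.* Let $\vartheta^6=1-\epsilon$. Rescale so that $R=1/\vartheta$, which leaves $qR^2$ unchanged. We must treat $m\le M:=\lfloor\vartheta^4q/4\rfloor$.

Sylvester's identity gives $\tau_{m+1}\tau_{m-1}=\tau_m'^2-\tau_m\tau_m''$. Hence, as long as the determinants do not vanish, the functions
$$
u_m:=\tau_{m+1}\tau_{m-1}/\tau_m^2=-(\log\tau_m)''
$$
satisfy the Toda equation $u_{m+1}-2u_m+u_{m-1}=-(\log u_m)''$, with $u_0=0$. Writing $u_m=mq(1+\zeta_m)$ and summing twice, we obtain
$$
\zeta_m=\zeta_1-(\mathcal K\log(1+\zeta))_m,\qquad(\mathcal K\zeta)_m:=\frac1{mq}\sum_{j=1}^{m-1}(m-j)\zeta_j''. \tag{4.2}
$$

Set $R_m=1-\frac2\vartheta\sqrt{m/q}$, so that $R_m\ge1-\vartheta$ for $m\le M$. On $M$-tuples of real power series $\zeta_m=\sum_n\zeta_{m,n}y^n$, use the complete norm
$$
\|\zeta\|=\sum_{n\ge0}\max_{m\le M}|\zeta_{m,n}|R_m^{n+1}.
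$$
Componentwise multiplication satisfies $\|\zeta\tilde\zeta\|\le\|\zeta\|\|\tilde\zeta\|/(1-\vartheta)$.

For $j<m$ we have $R_j\ge R_m+\kappa(m-j)$, where $\kappa=1/(\vartheta\sqrt{mq})$. Since $\sum_{l\ge1}le^{-ls}\le s^{-2}$,
$$
\sum_{l\ge1}\frac{l}{(R_m+\kappa l)^{n+3}}
=\int_0^\infty\frac{s^{n+2}e^{-R_ms}}{(n+2)!}\sum_{l\ge1}le^{-\kappa ls}\,ds
\le\frac{R_m^{-n-1}}{(n+1)(n+2)\kappa^2}.
$$
As $mq\kappa^2=\vartheta^{-2}$, it follows that $\|\mathcal K\|\le\vartheta^2$.

Choose a closed ball about zero on which $\zeta\mapsto\log(1+\zeta)$ has Lipschitz constant at most $1/\vartheta$. Its radius can be taken less than $1-\vartheta$ and dependent only on $\vartheta$. By Cauchy's estimate, the tuple $(\zeta_1,\dots,\zeta_1)$ has norm at most $\gamma/(1-\vartheta)$. For small $\gamma$, the contraction principle gives a solution of (4.2) in this ball. In particular, $|\zeta_m(0)|<1$.

Equation (4.2) determines each $\zeta_m$ from its predecessors. By induction on $m$, the solution therefore agrees near zero with $u_m/(mq)-1$. Thus $u_m(0)>0$ and $\tau_{m+1}(0)>0$. ∎

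The kernels are not analytic, but $\tau_m$ involves only $2m-2$ derivatives. This allows the following application.

**Lemma 4.2.** *Given $\eta,\epsilon\in(0,1)$, there is $\delta_0\in(0,\eta)$ such that for $0<\delta\le\delta_0$, $A\ge1$ and integers $q\ge q_0(\eta,\epsilon,\delta,A)$ the following holds. Let $g$ and $H$ be analytic in $|z|<\eta$, continuous on $i\mathbb R$, and symmetric under complex conjugation. Suppose that*

(a) *$g=e^f$ in the disc, $|f(z)-z^2/2|\le|z|^3/\eta$ there, and $|g(i\xi)|\le(1+\xi^2)^{-\eta}$ for real $\xi$;*

(b) *$H(0)=1$, $|H|\le A$ in the disc and on $i\mathbb R$, and $|H(z)|\ge1/A$ for $|z|\le\delta$.*

*Then*
$$
\psi(y)=\int_{\mathbb R}e^{iq\xi y}g(i\xi)^qH(i\xi)\,d\xi
$$
*satisfies $\tau_m[\psi](0)>0$ for $m\le(1-\epsilon)\delta^2q/4$.*

*Proof.* Fix $\xi_0=\xi_0(\eta)<\eta/3$ such that $|f''-1|\le\frac12$ for $|z|\le2\xi_0$. Let $\psi_0$ be the part of the integral over $|\xi|\le\xi_0$. It is an entire function.

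For complex $|y|\le\delta$, the equation $f'(z)=-y$ has a solution $z_y=-y+O(y^2)$. Put $J(y)=yz_y+f(z_y)$. Then $J=O(\delta^2)$ and $J''=-1/f''(z_y)=-1+O(\delta)$, with constants depending only on $\eta$.

Move the contour to the segment $z_y+i[-\xi_0,\xi_0]$. At $z=z_y+i\xi$ we have $\operatorname{Re}(yz+f(z)-J(y))\le-\xi^2/4$. On the two connecting segments, $\operatorname{Re}(yz+f(z))\le-\xi_0^2/8$ if $\delta_0$ is small. Laplace's method gives, uniformly in $y$, $g$ and $H$,
$$
\psi_0(y)=\sqrt{\frac{2\pi}{qf''(z_y)}}\;e^{qJ(y)}\big(H(z_y)+o(1)\big). \tag{4.3}
$$

Let $\psi_1$ be the Taylor polynomial of $\psi-\psi_0$ at zero of degree $\lfloor\eta q\rfloor$. For $|y|\le\delta$,
$$
|\psi_1(y)|\le Ae^{q\delta}\int_{|\xi|>\xi_0}(1+\xi^2)^{-\eta q/2}\,d\xi .
$$
If $\delta_0$ is small, this is exponentially smaller than $|e^{qJ(y)}|$. So (4.3) also holds for $\tilde\psi=\psi_0+\psi_1$. Moreover, $\tilde\psi$ and $\psi$ have the same $\tau_m(0)$ in the stated range, because $2m\le\eta q$.

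Let $\vartheta^4=1-\epsilon/2$. For small $\delta_0$ we have $|z_y|\le\delta$ when $|y|\le\vartheta\delta$. On this disc $\tilde\psi$ is zero-free, and the harmonic function $\log|\sqrt q\,\tilde\psi e^{-qJ}|$ is bounded independently of $q$. Hence $(\log\tilde\psi)''=qJ''+O(1)$ for $|y|<\vartheta^2\delta$. Apply Lemma 4.1 with $\epsilon/2$ and $R=\vartheta^2\delta$. ∎

We apply this lemma to $G(s)=(1-e^{-s})s^{-\beta}$. For real $v$, put
$$
x=q\Big(\frac\beta v-\frac1{e^v-1}\Big),\qquad\varsigma^2=\frac\beta{v^2}-\frac1{4\sinh^2(v/2)},\qquad g(z)=e^{xz/(q\varsigma)}\frac{G(v+z/\varsigma)}{G(v)}. \tag{4.4}
$$
Here $x/q=-(\log G)'(v)$ and $\varsigma^2=(\log G)''(v)$, so $\log g(z)=z^2/2+O(z^3)$.

There are absolute constants $v_0$ and $\eta\le\frac14$ such that (a) holds in both of the following ranges:
$$
\tfrac12\le\beta\le1,\ v\ge v_0;\qquad\qquad\beta=1,\ v\ge-1 .
$$
Indeed, for large $v$ we have $\frac12\le v\varsigma\le1$. Then $\log g$ is uniformly bounded for $|z|\le\frac14$, which gives the cubic estimate. Also,
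$$
|g(i\xi)|^2=\Big(1+\frac{\xi^2}{v^2\varsigma^2}\Big)^{-\beta}\Big(1+\frac{\sin^2(\xi/2\varsigma)}{\sinh^2(v/2)}\Big)\le(1+\xi^2)^{-1/4}.
$$
For $\beta=1$ and $-1\le v\le v_0$, condition (a) follows by compactness, since $|g(i\xi)|<1$ for $\xi\ne0$ and $g(i\xi)=O(1/|\xi|)$.

Suppose that a function has Laplace transform $G^qh$. By the inversion formula, its value at $x+q\varsigma y$ is a positive constant times $e^{q\varsigma vy}\psi(y)$, where $\psi$ is as in Lemma 4.2 and
$$
H(z)=h(v+z/\varsigma)/h(v). \tag{4.5}
$$
We use $h=1$ and $h(s)=\int e^{-su}d\mu(u)$. In both cases $|H|\le1$ on $i\mathbb R$.

**Proposition 4.1.**

(i) *There are $\alpha_0,c_0>0$ such that, for large $q$ and $p=\lfloor q/2\rfloor$, we have $\tau_m[B_q^{(p)}]>0$ on $(0,\alpha_0q]$ for all $m\le c_0q$.*

(ii) *For each $\alpha\in(0,\frac12)$ there is $c>0$ such that, for large $q$, we have $\tau_m[\phi_q]>0$ on $[\alpha q,\,q+w-\alpha q]$ for all $m\le cq$.*

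*Proof.* (i) Take $\beta=1-p/q$ and $h=1$. As $v$ runs over $[v_0,\infty)$, the ratio $x/q$ covers a fixed interval $(0,\alpha_0]$. Apply Lemma 4.2.

(ii) By symmetry, we may assume $x\le(q+w)/2$. Take $\beta=1$, and let $h$ be the Laplace transform of $\mu$. The required values of $v$ lie in a fixed compact subset of $[-1,\infty)$. Since $h$ is entire and positive on $\mathbb R$, condition (b) holds there with fixed $\delta$ and $A$. ∎

## 5. The ends of the support

Near the ends of the support, $\tau_2[\phi_q]$ can take negative values for every $q$; see Example 6.2. There we use the spacing of the translates. Let
$$
F_p(x)=\frac1{(p-1)!}\int(x-s)_+^{p-1}\,d\mu(s).
$$

**Proposition 5.1.** *There is $V=V(\mu)\ge4$ such that $W_m[F_p](x)>0$ whenever $L\ge1$, $p\ge VL$ and $m-1<x\le L$.*

*Proof.* All implied constants depend only on $w$. Put
$$
d=p-m\ge p/2,\qquad\ell=x-m+1,\qquad K=4(w+2),\qquad\omega(y)=\prod_{j=0}^{m-1}(y-j).
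$$
We distinguish two cases.

- In Case 1, $\ell^2<Kp$, and we set $t=\frac12$.
- In Case 2, $\ell^2\ge Kp$, and we set $t=\ell^2/p$. Then $K\le t\le\ell/2$.

Define
$$
\Lambda(y)=\frac{y+2t}{m-1+2t-y},\qquad e_y(s)=\Big(1-\frac s{x-y}\Big)_+^d\Lambda(y)^s,\qquad Z(y)=\int e_y\,d\mu .
$$

*Concentration.* Let $y$ be one of the nodes $0,\dots,m-1$ in Case 1, or any point of $[-t,m-1+t]$ in Case 2. Put $X=x-y\in(0,2L]$.

The numerator of $\Lambda(y)$ is at most $p$. Its denominator is at least $X/2$ if $X\ge2\ell$, and at least $\ell^2/(Kp)$ always. Hence $\Lambda(y)\le4K(p/X)^2$. Since $p/X\ge V/2$, for large $V$ and $0\le s<X$ we get
$$
-\partial_s\log e_y(s)\ge\frac p{2X}-\log\frac{4Kp^2}{X^2}\ge\frac V8 .
$$
Thus $e_y(s)e^{Vs/8}$ is nonincreasing. Chebyshev's integral inequality gives
$$
\frac1{Z(y)}\int s\,e_y(s)\,d\mu(s)\le\varepsilon:=\frac{\int se^{-Vs/8}d\mu(s)}{\int e^{-Vs/8}d\mu(s)}. \tag{5.1}
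$$
Because $0\in\operatorname{supp}\mu$, we have $Z(y)>0$, and $\varepsilon\to0$ as $V\to\infty$.

*Reduction to an operator.* Define a real linear operator $T$ on the polynomials of degree less than $m$ by
$$
(TP)(j)=\frac1{Z(j)}\int P(j+s)\Big(1-\frac s{x-j}\Big)_+^dd\mu(s),\qquad0\le j<m. \tag{5.2}
$$
With $P_i(y)=(x-y)^{m-1-i}/(p-1-i)!$, we have
$$
F_p^{(i)}(x-j)=Z(j)(x-j)^d(TP_i)(j).
$$
The Vandermonde determinant $\det[P_i(j)]$ is positive, so $W_m[F_p](x)$ has the sign of $\det T$. It suffices to prove that $\|T-I\|=O(\varepsilon)$ in some operator norm.

*Case 1.* Use the coordinates $P(j)/\omega'(j)$ and the Euclidean norm. In these coordinates,
$$
T_{ji}=\int\frac{sE_j(s)}{j-i+s}\,\frac{e_j(s)}{Z(j)}\,d\mu(s),\qquad E_j(s)=\Lambda(j)^{-s}\prod_{l\ne j}\Big(1+\frac s{j-l}\Big).
$$
We have $|(1+z)e^{-z}|\le e^{|z|^2/2}$ and $\sum_{l\ne j}(j-l)^{-1}=\log\Lambda(j)+O(1)$. So $E_j(s)=O(1)$ for complex $|s|\le w+1$, and this remains true if one factor of the product is omitted. As $E_j(0)=1$, it follows that $E_j(s)=1+O(s)$ on $[0,w]$.

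For $i\ne j$, write
$$
\frac s{j-i+s}=\frac s{j-i}-\frac{s^2}{(j-i)^2}\Big(1+\frac s{j-i}\Big)^{-1}.
$$
Then (5.1) gives
$$
T_{jj}=1+O(\varepsilon),\qquad T_{ji}=\frac{\beta_j}{j-i}+O\Big(\frac\varepsilon{(j-i)^2}\Big),\qquad\beta_j=O(\varepsilon).
$$
The matrix with off-diagonal entries $1/(j-i)$ has norm at most $\pi$, by Hilbert's inequality. The remainder has absolute row and column sums $O(\varepsilon)$. Hence $\|T-I\|=O(\varepsilon)$.

*Case 2.* Let $\Gamma_u$ be the boundary of the rectangle
$$
-t-u\le\operatorname{Re}y\le m-1+t+u,\qquad|\operatorname{Im}y|\le t+u,
$$
and let $\Gamma=\Gamma_0$. Put $f=P/\omega$ and use the norm $\|P\|=\|f\|_{L^2(\Gamma)}$.

The Cauchy integral is bounded from $L^2(\Gamma)$ to each $L^2(\Gamma_u)$ by an absolute constant, with one-sided boundary values when $u=0$. This follows from Plancherel's theorem for parallel sides and from Hilbert's integral inequality for perpendicular sides.

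We first prove a Bernstein inequality. With $f^*(y)=\max_{|z-y|\le w+1}|f(z)|$, it reads
$$
\|f^*\|_{L^2(\Gamma)}=O(\|P\|). \tag{5.3}
$$
By the area mean value inequality, it suffices to show that $\|f\|_{L^2(\Gamma_u)}=O(\|P\|)$ for $|u|\le w+2$. For $u\ge0$ this follows from Cauchy's formula outside $\Gamma$.

For $u<0$, let $\Theta$ be the Blaschke product of the interior of $\Gamma$ with zeros $0,\dots,m-1$. Then $U=-\log|\Theta|$ is a sum of Green functions. Comparison with the half-plane $\operatorname{Im}y<t$ gives, between $\Gamma_{-t/2}$ and $\Gamma$,
$$
0\le U(y)\le\sum_j\log\frac{|y-j-2it|}{|y-j|}\le\sum_j\frac{4t^2}{|y-j|^2}=O(t).
$$
Extend $U$ by odd reflection in the sides of $\Gamma$. The gradient estimate for harmonic functions gives $\nabla U=O(1)$ between $\Gamma_{-t/4}$ and $\Gamma$. Since $U=0$ on $\Gamma$, we obtain $1/|\Theta|=O(1)$ on $\Gamma_u$. Cauchy's formula for the analytic function $f\Theta$ inside $\Gamma$ now completes the proof of (5.3).

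On and inside $\Gamma$ we have $\operatorname{Re}(x-y)\ge\ell/2\ge K$. So the positive part in $e_y$ can be dropped, and $e_y(s)$ is analytic in $y$. For $0\le s\le w$,
$$
\partial_y\log e_y(s)=O\Big(\frac{ps}{\ell^2}+\frac st\Big)=O(s/t).
$$
Thus $e_y(s)=e_{\operatorname{Re}y}(s)(1+O(s))$. By (5.1), for large $V$,
$$
Z(y)=Z(\operatorname{Re}y)(1+O(\varepsilon))\ne0,\qquad\int s\,|e_y(s)|\,d\mu(s)=O(\varepsilon|Z(y)|). \tag{5.4}
$$

For $y\in\Gamma$ and $z\in y+[0,w]$, comparison of a sum with an integral gives
$$
\frac{\omega'(z)}{\omega(z)}=\log\frac z{z-m+1}+O(1)=\log\Lambda(y)+O(1).
$$
The second equality holds because both logarithms have bounded imaginary parts, $|z|\asymp|y+2t|$, and $|z-m+1|\asymp|m-1+2t-y|$. Consequently,
$$
\frac{\omega(y+s)}{\omega(y)\Lambda(y)^s}=1+O(s),\qquad y\in\Gamma. \tag{5.5}
$$

By (5.2), the rational function $(TP-P)/\omega$ is the sum of the principal parts, inside $\Gamma$, of
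$$
\int\Big[f(y+s)\frac{\omega(y+s)}{\omega(y)\Lambda(y)^s}-f(y)\Big]\frac{e_y(s)}{Z(y)}\,d\mu(s).
$$
On $\Gamma$ the bracket is $O(sf^*(y))$, by (5.5) and Cauchy's estimate. By (5.4), the integral is $O(\varepsilon f^*(y))$. The sum of the principal parts is its Cauchy integral outside $\Gamma$. Hence (5.3) gives $\|TP-P\|=O(\varepsilon\|P\|)$. ∎

## 6. Linear growth of the order

**Theorem 6.1.** *For every $\sigma_0$, either $r_k=\infty$ for all $k$, or $r_0<\infty$ and there is $c=c(\sigma_0)>0$ such that*
$$
ck\le r_k\le k+r_0,\qquad k\in\mathbb N_0 .
$$

*Proof.* By Theorem 3.1, only the lower bound remains. Since $r_k\ge1$, we may assume that $q=k+1$ is large. Put
$$
N=q+w,\qquad p=\lfloor q/2\rfloor,\qquad\alpha=\min\Big(\alpha_0,\frac1{3V}\Big),\qquad L=\alpha q .
$$
Choose $c\le\min(c_0,\alpha/2)$ for which Proposition 4.1(ii) holds with $\alpha/2$. We claim that
$$
W_m[\phi_q](x)>0\qquad\text{for } m\le cq,\quad m-1<x<N. \tag{6.1}
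$$
The left side is invariant under $x\mapsto N+m-1-x$, so assume $x\le(N+m-1)/2$.

If $x\ge L$, then $[x-m+1,x]\subset[\alpha q/2,N-\alpha q/2]$. In this case (6.1) follows from Proposition 4.1(ii) and (4.1).

If $x<L$, use the factorization $\phi_q=D*F_p$, where $D=B_q^{(p)}$. The composition formula gives
$$
W_m[\phi_q](x)=\int_{0<y_0<\dots<y_{m-1}<x}\det[D^{(i)}(x-y_l)]\,\det[F_p(y_l-j)]\,dy .
$$
The first determinant is positive by Proposition 4.1(i) and (4.1). The second is nonnegative by Proposition 5.1 and Lemma 2.2, applied with infinite support length. It is positive when each $y_l$ is slightly larger than $l$. This proves (6.1).

Lemmas 2.2 and 2.1 now give $r_k\ge\lfloor cq\rfloor$, and we decrease $c$ if necessary. ∎

**Corollary 6.1.** *For every $\sigma_0$ there is $k_0$ such that, for all $k\ge k_0$ and all $n$, the operator $L_{n,k}$ and its iterates preserve monotonicity and unimodality on $[-1,1]$.*

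*Proof.* Choose $k_0$ so that $r_k\ge3$ for $k\ge k_0$. Since $L_{n,k}$ preserves constants, we may apply Proposition 2.1 to $f-\lambda$ for every real $\lambda$. If $f$ is nondecreasing, this excludes the sign pattern $+,-$ for $L_{n,k}f-\lambda$. If $f$ is unimodal, it excludes $+,-,+$. ∎

**Example 6.1.** The constant $c$ cannot be chosen in terms of $a$ alone, even for admissible $\sigma_0$. Let $\mu$ have density $\kappa\mathbf 1_{[0,4]}+(1-4\kappa)\mathbf 1_{[3/2,5/2]}$, and fix $q=k+1$. Both $\phi_q(\frac12)$ and $\phi_q(\frac32)$ are positive multiples of $\kappa$, whereas $\phi_q(\frac52)$ has a positive limit as $\kappa\to0$. For small $\kappa$ we get $\phi_q(\frac32)^2<\phi_q(\frac12)\phi_q(\frac52)$, so $r_k=1$.

**Example 6.2.** Theorem 6.1 fails if arbitrary real translates are allowed. Take $a=2$, and let the density of $\mu$ on $[0,2]$ be proportional to $\sum_{i\ge1}\mathbf 1_{[2^{-i},2]}/i!$. Then $\sigma_0$ is admissible. On $[0,1]$, the kernel $\phi_q$ is proportional to $\sum_i(x-2^{-i})_+^q/i!$. For $t=2^{-i}$,
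$$
\frac{\phi_q(3t/4)\,\phi_q(5t/4)}{\phi_q(t)^2}\ge\frac{i+1}{4\cdot16^q}.
$$
Letting $i\to\infty$, we see that no $\varphi_k$ is log-concave.

## 7. Wide sigmoidal functions

Put $\widehat\mu(\xi)=\int\cos(\xi x)\,d\sigma_0(x)$. For $0<\theta<\pi$, define
$$
\rho(\theta)=\frac1\pi\int_0^{\pi/2}\Big(\frac{\tan u}{u}-1\Big)d\alpha,\qquad u=\arcsin\Big(\sin\frac\theta2\,\sin\alpha\Big).
$$
This function is continuous and increasing, and $\rho(\theta)=\theta^2/48+O(\theta^4)$.

We use Totik's approximation theorem [16], together with the Mhaskar–Rakhmanov–Saff formula [15, Theorem IV.1.11]. Let $Q\in C^1(\mathbb R)$ be even and convex, and let $b>0$ satisfy
$$
\frac2\pi\int_0^1\frac{bs\,Q'(bs)}{\sqrt{1-s^2}}\,ds=1. \tag{7.1}
$$
Then every continuous function vanishing outside $(-b,b)$ is a uniform limit on $\mathbb R$ of functions $e^{-nQ}P_n$, where $P_n$ is a polynomial of degree at most $n$.

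**Proposition 7.1.** *If $\widehat\mu$ changes sign at $\theta\in(0,\pi)$, then $\limsup_{k\to\infty}r_k/k\le\rho(\theta)$.*

*Proof.* Take $\theta'\in(\theta,\pi)$, and put $\rho=\rho(\theta')$ and $b=\sin(\theta'/2)$. The function $Q_0(\lambda)=\log(\arcsin\lambda/\lambda)$ is even and convex on $[-1,1]$. Let $2\rho Q$ equal $Q_0$ on $[-b,b]$, and continue it by its tangent lines. Then $2\rho Q\le Q_0$ on $[-1,1]$, and (7.1) holds by the definition of $\rho$.

Choose a nonzero, real, even, continuous function $F$ supported in
$$
\{\sin(\xi/2):|\xi|<\theta',\ \widehat\mu(\xi)<0\}.
$$
With $n=2\lfloor\rho q/2\rfloor$, there are real even polynomials $P_n$ such that $e^{-nQ}P_n\to F$ uniformly. Write $\lambda=\sin(\xi/2)$ and $P_n(\lambda)=\sum_{|j|\le n/2}c_je^{ij\xi}$.

The Fourier transform of $\varphi_k$ is $\widehat\mu(\xi)(2\lambda/\xi)^q$. Periodizing the inversion integral gives
$$
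2\pi\sum_{i,j}c_ic_j\varphi_k(i-j)=\int_{-\pi}^\pi P_n(\lambda)^2e^{-qQ_0(\lambda)}\big(\widehat\mu(\xi)+E_q(\xi)\big)d\xi,
$$
where $|E_q(\xi)|\le\sum_{l\ne0}|\xi/(\xi+2\pi l)|^q$. Thus $E_q\to0$ boundedly on $(-\pi,\pi)$.

The weight $P_n^2e^{-qQ_0}$ is at most $(e^{-nQ}P_n)^2$. On $[-b,b]$ it is at least a fixed positive multiple of this function. So the integral is negative for large $q$. The symmetric matrix $[\varphi_k(i-j)]$ of order $n+1$ then has a negative principal minor, and $r_k\le n\le\rho q$. Let $\theta'\to\theta$. ∎

For small $\theta$, this bound matches the constant in Lemma 4.2.

**Theorem 7.1.** *Suppose that the entire function $\widehat\mu$ has only real zeros, that its first positive zero $\theta$ is simple, and that $\sigma_0(-a+t)\sim Ct^\nu$ as $t\downarrow0$ for some $C,\nu>0$. Then, as $\theta\to0$,*
$$
(1-o(1))\frac{\theta^2}{48}\le\liminf_{k\to\infty}\frac{r_k}k\le\limsup_{k\to\infty}\frac{r_k}k\le(1+o(1))\frac{\theta^2}{48},
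$$
*uniformly over all such $\sigma_0$.*

*Proof.* The upper bound is Proposition 7.1. For the lower bound, fix $\epsilon\in(0,1)$. Use (4.4) and (4.5) with $\beta=1$, $v\ge-1$ and $h(s)=\int e^{-su}d\mu(u)$.

The zeros of $h$ are purely imaginary and have modulus at least $\theta$. Hence $H$ has no zeros in $|z|<\varsigma\sqrt{v^2+\theta^2}$. The function $\varsigma^{-2}$ is smooth and even in $v$, equals $12$ at zero, and is asymptotic to $v^2$. So $\varsigma^{-2}\le12+C_1v^2$ with an absolute constant $C_1$. If $C_1\theta^2\le12$, then
$$
\varsigma^2(v^2+\theta^2)\ge\theta^2/12\qquad\text{for all }v .
$$
Put $\delta=(1-\epsilon)\theta/\sqrt{12}$. Since $\eta$ is absolute, we have $\delta\le\delta_0$ once $\theta$ is below a bound depending only on $\epsilon$.

The hypothesis at $-a$ gives
$$
h(s)=s\int_0^\infty e^{-su}\mu([0,u])\,du\sim C\,\Gamma(\nu+1)s^{-\nu}
$$
as $s\to\infty$ in $|\arg s|\le\pi/4$. Therefore $H(z)\to(1+z)^{-\nu}$ uniformly for $|z|\le\frac14$ as $v\to\infty$. By compactness, condition (b) holds with a single $A$ for all $v\ge-1$.

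Lemma 4.2 and symmetry now show that, for large $q$, we have $\tau_m[\phi_q]>0$ throughout $(0,q+w)$ whenever $m\le(1-\epsilon)^3\theta^2q/48$. By (4.1) and Lemmas 2.2 and 2.1, $r_k$ is at least the integer part of this bound. ∎

**Example 7.1.** For the linear ramp on $[-a,a]$, we have $\widehat\mu(\xi)=\sin(a\xi)/(a\xi)$ and $\theta=\pi/a$. Thus $r_k=\infty$ exactly when $a\le1$. As $a\to\infty$, both the lower and the upper limit of $r_k/k$ are asymptotic to $\pi^2/(48a^2)$.

**Example 7.2.** For the truncated sine, arctangent and logistic functions of [1], we also have $r_k=\infty$ exactly when $a\le1$. Proposition 3.1 covers all of them except $\sigma_0(x)=(1+\sin x)/2$ on $[-\pi/2,\pi/2]$. In that case, $\widehat\mu(\xi)=\cos(\pi\xi/2)/(1-\xi^2)$ changes sign at $3<\pi$, and Proposition 7.1 applies.

**Remark 7.1.** We have not determined whether $r_k/k$ converges for each fixed $\sigma_0$ with $r_0<\infty$. Our proofs also use the compact support of $d\sigma_0$, so they do not cover the untruncated sigmoids of Costarelli and Spigler [3].
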